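# Exact Spectrum of CUE Plus CUE and Its Peak at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** While simulating the sum of two independent CUE matrices, Görlich and Jarosz noticed a peak of the eigenvalue density at the origin and suspected a numerical cause. We show that the peak is genuine by solving the model at every matrix size $N$. The squared moduli of the eigenvalues are distributed as the row products of a symmetric array of independent beta variables, and the mean density diverges as $1/|z|$. For two summands with arbitrary positive weights, we express the mean number of eigenvalues in a centred disc through the angles of a triangle. For weights $1\pm\mu/N$, the eigenvalues at distance of order $N^{-1/2}$ from the origin converge to a one-parameter family of point processes, in which the peak gives way to a hole. For $\mu=0$ we find all correlation functions of the limit. We also prove that its law is singular with respect to the Ginibre process, even outside an arbitrarily large disc.

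## I. Introduction

### A. Preface

Sums of independent Haar unitary (CUE) matrices are among the simplest non-Hermitian random matrices with dependent entries, and their global spectra are well understood. The Brown measure was computed by Haagerup and Larsen [2] and, with the quaternion technique, by Görlich and Jarosz [1]. Basak and Dembo [3] proved that the eigenvalues converge to it. Jarosz [4] treated weighted sums and conjectured a finite-size form factor at the borderline. For the closely related single ring model, a local law holds in the bulk of the ring, away from the origin [5].

Much less is known at finite $N$. Wei and Fyodorov [6] expressed the mean density of a bi-unitarily invariant matrix through its singular values, and Kieburg and Kösters [7] did the same for the joint density. The latter formula becomes explicit for polynomial ensembles of derivative type, whose eigenvalues are determinantal and have independent moduli, as in Kostlan's theorem for the Ginibre ensemble [8]. The sum $U_1+U_2$ turns out to lie outside this class.

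Our starting point is a passing remark in [1, Sec. III C]. The limiting density of $U_1+U_2$ is $4/[\pi(4-|z|^2)^2]$ on $|z|<\sqrt2$, which is smooth at the origin. Yet the histogram showed a "strange peak" there, tentatively put down to a "numerical artefact". *Is the peak real, and what do the eigenvalues do at the origin?*

It is real. For every $N$, the joint density of the eigenvalues of $U_1+U_2$ is proportional to

$$
\prod_{j<k}|z_j-z_k|^2\int_{[0,1]^{N(N-1)/2}}\prod_j\frac{1}{|z_j|}\Big(4\prod_{k\ne j}v_{jk}-|z_j|^2\Big)_+^{-1/2}\prod_{j<k}dv_{jk}. \tag{1}
$$

Here $v_{jk}=v_{kj}$, and $(s)_+^{-1/2}$ means zero for $s\le0$. In the variable $\zeta=\sqrt N z/2$ the eigenvalues converge to a point process with intensity

$$
\frac1\pi\Big(\operatorname{erf}|\zeta|+\frac{e^{-|\zeta|^2}}{2\sqrt\pi\,|\zeta|}\Big), \tag{2}
$$

whereas the Ginibre process has intensity $1/\pi$. The cause is that the small singular values of $U_1+U_2$ are folded CUE eigenphases, which are not repelled from zero. To our knowledge, neither the solution nor the limiting process has appeared before.

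Sec. I B lists the classical facts that we use, and Sec. II derives three general lemmas. Sec. III solves the CUE plus CUE model, Sec. IV its weighted version, and Sec. V takes the limit at the origin. Each lemma and theorem is stated at the end of the derivation that proves it.

### B. Summary of the Tools

**Notation.** Matrix indices run over $0,\dots,N-1$, and $\Delta$ is the Vandermonde determinant. The *pivots* of a positive definite matrix are the ratios of its consecutive leading principal minors. We put

$$
Z_N=\int_0^\pi\sin^{2N}\theta\,d\theta=\pi\,4^{-N}\binom{2N}{N}\sim\sqrt{\pi/N}.
$$

**Triangular decompositions.** Let $K$ be unitary and $T$ strictly lower triangular. Up to constants, Lebesgue measure on complex matrices is [12]

$$
\begin{aligned}
dX&\propto\prod_jx_j^{\,j}\,dx\,dT\,dK&&\text{for } X=K(\operatorname{diag}\sqrt{x}+T),\\
dX&\propto|\Delta(z)|^2\,dz\,dT\,dK&&\text{for } X=K(\operatorname{diag}z+T)K^\dagger .
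\end{aligned}\tag{3}
$$

If $X$ has a density $f$ invariant under unitary conjugation, one step of the second decomposition gives the dimensional reduction formula [10, 11]

$$
\mathbb E\sum_j\varphi(z_j)=\frac{\pi^{N-1}}{(N-1)!}\int\varphi(z)\,f\begin{pmatrix}z&y\\0&X'\end{pmatrix}|\det(X'-z)|^2\,d^2z\,dy\,dX'. \tag{4}
$$

**The CUE** [12]. The matrix $W=(1+iH)(1-iH)^{-1}$ is Haar distributed when the Hermitian matrix $H$ has density proportional to $\det(1+H^2)^{-N}$. Write the eigenvalues of $W$ as $-e^{2it_j/N}$ with $|t_j|\le\pi N/2$. The $k$-point functions of $\{t_j\}$ are at most $\pi^{-k}$, and $\{t_j\}$ converges to the *sine process*, with kernel $\sin(t-t')/[\pi(t-t')]$.

**Spherical functions of $SU(N,N)$.** For $t=\operatorname{diag}(t_0,\dots,t_{N-1})$ let

$$
a_t=\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}.
$$

Let $g=k\,a_{t(g)}\,n$ be the Iwasawa decomposition for the chamber $0<t_0<\dots<t_{N-1}$. With $f_j=(e_j,e_j)/\sqrt2$, the Gram determinant of $gf_j,\dots,gf_{N-1}$ equals $\exp\big(2\sum_{i\ge j}t_i(g)\big)$. The half-sum of positive roots is $\sum_j(2j+1)t_j$. The Berezin–Karpelevich formula [13] evaluates Harish-Chandra's integral [14] over $S(U(N)\times U(N))$:

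$$
\int e^{2\sum_j(s_j-j)\,t_j(a_tk)}\,dk=c_N\,\frac{\det\big[P_{s_j}(\cosh2t_l)\big]_{j,l}}{\Delta\big(s(s+1)\big)\,\Delta(\cosh 2t)}. \tag{5}
$$

Here $P_s$ is the Legendre function, and $c_N$ depends only on $N$.

## II. Triangular Formalism for Bi-Unitarily Invariant Matrices

In this section $X$ has a density $f$ that depends only on its singular values. This covers $aU_1+bU_2$ with $a,b>0$. Indeed, its law is bi-unitarily invariant, and its singular values have a joint density, being the numbers $|a+be^{i\theta_j}|$, where $\theta_j$ are the eigenphases of $W=U_1^\dagger U_2$.

### A. Joint Density

Let $x_0,\dots,x_{N-1}$ be as in (3). Equivalently, the $1/x_j$ are the pivots of $(X^\dagger X)^{-1}$, and the products $x_j\cdots x_{N-1}$ are the trailing principal minors of $X^\dagger X$.

Multiplying by a diagonal unitary matrix shows that $\int f(\operatorname{diag}z+T)\,dT$ depends only on the $|z_j|^2$. By (3), there is therefore one function $F$ such that $(x_j)$ and the randomly ordered eigenvalues have the respective densities

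$$
q(x)=F(x)\prod_jx_j^{\,j},\qquad p(z)=\frac{|\Delta(z)|^2}{N!\,\pi^N}\,F\big(|z_0|^2,\dots,|z_{N-1}|^2\big). \tag{6}
$$

The function $F$ is symmetric because $p$ is. Averaging $|\Delta(z)|^2$ over the phases gives the permanent of $(|z_l|^{2j})$. This fixes the constant in (6), and shows that the density of the $|z_j|^2$ is the symmetrization of $q$.

To obtain the $k$-point function, expand $\Delta(z)$ by Laplace's rule along $z_1,\dots,z_k$. The complementary minors are orthogonal under the remaining phase integrals, and the square of each gives $(N-k)!$ equal terms. Hence

$$
R_k(z_1,\dots,z_k)=\frac1{\pi^k}\sum_{I=\{i_1<\dots<i_k\}}\big|\det(z_l^{\,i_m})\big|^2\;\frac{q_I(|z_1|^2,\dots,|z_k|^2)}{\prod_l|z_l|^{2i_l}}, \tag{7}
$$

where $q_I$ is the density of $(x_i)_{i\in I}$. The last fraction is symmetric in its arguments. So the term $I$ has mass $k!\,\mathbb P(x_i\le r^2\ \forall i\in I)$ on the polydisc of radius $r$. We have obtained a probabilistic form of the relation found in [7].

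**Lemma 1.** *The eigenvalues obey (6) and (7), and the set $\{|z_j|^2\}$ has the same law as $\{x_j\}$.*

### B. Mean Density

Put $c=|Xe_0|$. Choose a unitary $K$, measurable in $Xe_0$, with $Xe_0=cKe_0$, and write

$$
K^\dagger X=\begin{pmatrix}c&y\\0&X'\end{pmatrix}.
$$

Polar coordinates in the first column show that $(c^2,y,X')$ has density $\frac{\pi^N}{(N-1)!}c^{2N-2}f(K^\dagger X)$. In (4), the phase of $z$ can be removed by multiplying the matrix by a scalar. Comparing the two expressions gives the following.

**Lemma 2.** *For measurable $\varphi\ge0$,*

$$
\mathbb E\sum_j\varphi(|z_j|)=\mathbb E\Big[\varphi(c)\,c^{-2(N-1)}\,|\det(X'-c)|^2\Big]. \tag{8}
$$

### C. Limit at the Origin

We expand the characteristic polynomial in principal minors, an idea used in [17]. Let $W$ be a CUE matrix and $D=\operatorname{diag}(d_1,\dots,d_N)$ with $d_j\ge0$. We regard $d$ as an element of $\ell^2$. Then

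$$
\Phi_N(\zeta)=\det(1-\zeta\sqrt N\,WD)=\sum_I(-\zeta\sqrt N)^{|I|}\det W_I\prod_{i\in I}d_i .
$$

The terms are orthogonal, since the rows of $W$ may be multiplied by independent phases. For $|I|=k$ we have $N^k\,\mathbb E|\det W_I|^2=N^k/\binom Nk\le e^kk!$. Thus, with $\kappa=e|\zeta|^2$,

$$
\mathbb E|\Phi_N(\zeta)|^2\le\int_0^\infty e^{-u}\prod_j(1+\kappa ud_j^2)\,du. \tag{9}
$$

Likewise, the sum of the terms with $I\not\subset\{1,\dots,m\}$ has mean square at most

$$
\kappa\sum_{j>m}d_j^2\int_0^\infty ue^{-u}\prod_j(1+\kappa ud_j^2)\,du. \tag{10}
$$

On a compact subset of $\ell^2$ the tails $\sum_{j>m}d_j^2$ are uniformly small, so the product is at most a fixed polynomial times $e^{u/2}$. Hence (10) tends to zero as $m\to\infty$, uniformly in $N$ and on that subset. Cauchy's formula makes this estimate locally uniform in $\zeta$.

The same bounds hold when $\sqrt NW$ is replaced by an infinite array $G$ of independent standard complex Gaussians. Writing $[m]$ for the upper left $m\times m$ corner, we may therefore define, for each $d\in\ell^2$, the random entire function

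$$
\Phi^d(\zeta)=\lim_{m\to\infty}\det\big(1-\zeta\,G_{[m]}D_{[m]}\big),\qquad\Phi^d(0)=1. \tag{11}
$$

For fixed $m$, $\sqrt NW_{[m]}\to G_{[m]}$ in law. Together with (10), this gives $\Phi_N\to\Phi^d$ in law whenever $d^{(N)}\to d$ in $\ell^2$. Skorokhod's representation extends this to random sequences, and Hurwitz's theorem passes to the zeros.

**Lemma 3.** *Let $d^{(N)}$ be independent of $W$ and converge in law in $\ell^2$ to $d$. Then the zeros of $\Phi_N$ converge in law, in the vague topology, to those of $\Phi^d$, with $G$ independent of $d$.*

## III. CUE Plus CUE Model

### A. Introduction

Let $X=U_1+U_2$. The Cayley transform of $W=U_1^\dagger U_2$ gives $X^\dagger X=4(1+H^2)^{-1}$. So $4/x_j$ is the $j$-th pivot of $1+H^2$, and by Lemma 1 it suffices to find the joint law of these pivots.

Their Mellin transform is a Gindikin–Karpelevich integral [14]. We give a direct recursion, in the spirit of Neretin's treatment of the minors of $1+W$ [16]. A related known fact is that $1+W$ times a Ginibre matrix generates the Bures ensemble [9].

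### B. Solution

Suppose that $H$ has size $n=N-j$, indices $j,\dots,N-1$, and density proportional to $\det(1+H^2)^{-N}$. Write

$$
H=\begin{pmatrix}h&v^\dagger\\v&H'\end{pmatrix},\qquad w=\frac v{\sqrt{1+h^2}},\qquad 1+ww^\dagger=LL^\dagger,\qquad H'-hww^\dagger=L\tilde HL^\dagger ,
$$

where $L$ is lower triangular with positive diagonal. The lower right block of $(H-i)^{-1}$ is

$$
\Big(H'-i-\frac{vv^\dagger}{h-i}\Big)^{-1}=(L^\dagger)^{-1}(\tilde H-i)^{-1}L^{-1}.
$$

Taking imaginary parts, the lower right block of $(1+H^2)^{-1}$ is $(L^\dagger)^{-1}(1+\tilde H^2)^{-1}L^{-1}$. Hence the first entry of $1+H^2$ and its Schur complement are

$$
(1+h^2)(1+|w|^2)\qquad\text{and}\qquad L(1+\tilde H^2)L^\dagger . \tag{12}
$$

The determinant and the volume element now factorize:

$$
\begin{aligned}
\det(1+H^2)&=(1+h^2)(1+|w|^2)^2\det(1+\tilde H^2),\\
dH&=(1+h^2)^{n-1}(1+|w|^2)^{n-1}\,dh\,dw\,d\tilde H .
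\end{aligned}
$$

So $h$, $w$ and $\tilde H$ are independent, with densities proportional to

$$
(1+h^2)^{-j-1},\qquad(1+|w|^2)^{-N-j-1},\qquad\det(1+\tilde H^2)^{-N}.
$$

The first of these says that $V_{jj}=1/(1+h^2)$ has the law $\mathrm{Beta}(j+\frac12,\frac12)$.

For the second, substitute $w_k=u_k\prod_{j<l<k}(1+|u_l|^2)^{1/2}$ for $k>j$. The pivots of $1+ww^\dagger$ are then $L_{kk}^2=1+|u_k|^2$, and the Jacobian is $\prod_k(1+|u_k|^2)^{N-1-k}$. The $u_k$ are thus independent, with densities proportional to $(1+|u_k|^2)^{-j-k-2}$. Hence $V_{jk}=1/(1+|u_k|^2)$ has the law $\mathrm{Beta}(j+k+1,1)$.

By (12), pivot $j$ of $1+H^2$ equals $1/\prod_{k\ge j}V_{jk}$. Each later pivot $k$ equals the corresponding pivot of $1+\tilde H^2$ divided by $V_{jk}$. Iterating from $j=0$, and setting $V_{kj}=V_{jk}$, we obtain

$$
x_j=4\prod_{k=0}^{N-1}V_{jk},\qquad V_{jj}\sim\mathrm{Beta}\big(j+\tfrac12,\tfrac12\big),\qquad V_{jk}\sim\mathrm{Beta}(j+k+1,1)\ \ (j\neq k), \tag{13}
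$$

with $(V_{jk})_{j\le k}$ independent.

Condition on $V_{jk}=v_{jk}$ for $j<k$, and put $v_j=\prod_{k\ne j}v_{jk}$. Then $x_j$ has density

$$
\frac{x_j^{\,j-1/2}\,(4v_j-x_j)_+^{-1/2}}{\pi\binom{2j}j\,v_j^{\,j}} .
$$

The $v_{jk}$ themselves have density $\prod_{j<k}(j+k+1)\prod_jv_j^{\,j}$. The powers of $v_j$ cancel, and (6) becomes (1).

**Theorem 1.** *For every $N\ge1$, the joint eigenvalue density of $U_1+U_2$ is (1) multiplied by $\prod_{k=0}^{N-1}k!\big/(N!\,\pi^{2N})$. The set of squared moduli has the law of $\{x_0,\dots,x_{N-1}\}$ in (13).*

The law of a single $x_j$ is simple. For $\operatorname{Re}t>-j-\frac12$, multiplying the beta moments gives

$$
\mathbb E(x_j/4)^t=\frac{\Gamma(j+\frac12+t)\,\Gamma(N+j+1)}{\Gamma(j+\frac12)\,\Gamma(N+j+1+t)}\Big(1+\frac t{2j+1}\Big). \tag{14}
$$

The last factor equals $\frac12+\frac12(j+\frac12+t)/(j+\frac12)$. Thus $x_j/4$ is an equal mixture of $\mathrm{Beta}(j+\frac12,N+\frac12)$ and $\mathrm{Beta}(j+\frac32,N-\frac12)$. Only one of these $2N$ densities is unbounded at zero, namely that of $\mathrm{Beta}(\frac12,N+\frac12)$, whose normalizing constant is $Z_N$.

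For comparison, take $M\ge3$ summands and $N\ge2$. The determinant in (8) is bounded. So the mean density at $z$ is at most a constant times the density of $Xe_0$ at $ze_0$. The Fourier transform of the latter density is $O(|\xi|^{-M(2N-1)/2})$, which is integrable on $\mathbb R^{2N}$.

**Corollary (the peak).** *For each fixed $N$, the mean density of $U_1+U_2$, normalized to one, satisfies*

$$
\rho_N(z)=\frac{1+O(|z|^2)}{4\pi NZ_N\,|z|},\qquad z\to0. \tag{15}
$$

*For each fixed $M\ge3$ and $N\ge2$, the mean density of $U_1+\dots+U_M$ is bounded.*

### C. Confirmation

For $N=1$, Theorem 1 gives $1/(\pi^2|z|\sqrt{4-|z|^2})$, the density of a two-step planar random walk. For general $N$, (13) gives

$$
\mathbb E|\det X|^2=\prod_{k=0}^{N-1}\frac{k+2}{k+1}=N+1,
$$

which is the known value of $\mathbb E|\det(1+W)|^2$.

## IV. Weighted CUE Plus CUE Model

### A. Introduction

Let now $X=aU_1+bU_2$ with $a\ge b>0$. The limiting spectrum is the annulus $a^2-b^2\le|z|^2\le a^2+b^2$ [2, 4]. The model of Sec. III therefore sits exactly where the hole closes. To follow this transition we need formulas valid for all weights.

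### B. Solution: Joint Density

Let $a>b$, and write $a=R\cosh t$, $b=R\sinh t$, so that $R$ is the inner radius. Take all $t_l=t$ in (5), and let $g=a_t\operatorname{diag}(U_1,U_2)$. The Gram matrix of the vectors $gf_j$ is

$$
\cosh2t+\tfrac12\sinh2t\,(W+W^\dagger)=X^\dagger X/R^2 .
$$

The restriction $\det U_1U_2=1$ does not affect the law of $W$. Hence $e^{2t_j(g)}=x_j/R^2$, and the left side of (5) is the Mellin transform of $q$. (Such representations of spherical functions by principal minors appear in [15].)

On the right side, the coinciding $t_l$ produce a Wronskian. The choice $s_j=j$ fixes the constant, and we get

$$
\mathbb E\prod_j\Big(\frac{x_j}{R^2}\Big)^{s_j-j}=\prod_{k=0}^{N-1}2^kk!\;\cdot\;\frac{\det\big[P^{(k)}_{s_j}(u)\big]_{j,k=0}^{N-1}}{\prod_{j<k}(s_k-s_j)(s_j+s_k+1)},\qquad u=\frac{a^2+b^2}{a^2-b^2}. \tag{16}
$$

Since $P_s=P_{-1-s}$, this is even in each $s_j+\frac12$. By (6), it is also proportional to the Laplace transform, at $s+\frac12$, of $F(x)\prod_j\sqrt{x_j}$ in the variables $\log(x_j/R^2)$. That function is therefore even in each of these variables.

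**Theorem 2.** *For $a>b>0$, the joint eigenvalue density $p$ of $aU_1+bU_2$ is determined by (6) and (16). The function $p(z)\prod_j|z_j|\big/|\Delta(z)|^2$ is almost everywhere invariant under the inversion $z_j\mapsto(a^2-b^2)/\bar z_j$ of any single eigenvalue.*

### C. Solution: Mean Density

Let $\mathcal N(c)$ be the mean number of eigenvalues in $|z|\le c$. All moduli lie in $[a-b,a+b]$, so we take $a-b<c<a+b$. Let $\alpha,\beta,\gamma$ be the angles opposite $a,b,c$ in the triangle with these sides. Put

$$
n=N-1,\qquad (A,B,C)=(a^2,b^2,c^2),
$$

$$
\Lambda=2(AB+BC+CA)-A^2-B^2-C^2=4AB\sin^2\gamma .
$$

**First, we condition on the first columns** $u_1,u_2$ of $U_1,U_2$. In Lemma 2 we have $c=|au_1+bu_2|$, and so

$$
\langle u_1,u_2\rangle=-\cos\gamma+i\omega\sin\gamma .
$$

Here $\gamma$ has density $\sin^{2n}\gamma/Z_n$. The variable $\omega$ is independent of $\gamma$ and is a coordinate of a uniform point of $S^{2N-2}$, so $\mathbb E\omega^2=1/(2N-1)$.

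Let $\eta\in\mathbb C^n$ be the lower part of $aK^\dagger u_1$. The lower part of $bK^\dagger u_2$ is then $-\eta$. Computing the Gram determinant of $au_1$ and $au_1+bu_2$ in two ways gives $C|\eta|^2=\Lambda(1-\omega^2)/4$. The rows of $K^\dagger U_i$ are orthonormal, and its conditional law is invariant under right multiplication by $1\oplus U(n)$. Conditionally, therefore,

$$
X'\overset{d}=(A-\eta\eta^\dagger)^{1/2}\,W_1+(B-\eta\eta^\dagger)^{1/2}\,W_2,
$$

with $W_1,W_2$ independent and Haar on $U(n)$. We work in a basis in which $\eta\eta^\dagger$ is diagonal.

Expand $\det(X'-c)$ by multilinearity, taking $k$ rows from $W_1$, $l$ rows from $W_2$ and $m$ rows from the identity. Different choices of rows give orthogonal terms. By Laplace's rule and the orthogonality of distinct minors, each resulting determinant has mean square $\binom{k+l}k\big/\big[\binom nk\binom nl\big]$. For $\eta=0$, the mean of $|\det(X'-c)|^2$ would thus be

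$$
\mathcal D=\sum_{k+l+m=n}\frac{(n-k)!\,(n-l)!\,(n-m)!}{n!\,k!\,l!\,m!}\,A^kB^lC^m .
$$

The effect of $\eta$ is to lower both $A$ and $B$ by $|\eta|^2$ in one row. The mean square is affine in the parameters of each row and symmetric between rows. It therefore equals $\mathcal D-|\eta|^2\,\delta\mathcal D/n$, where $\delta=\partial_A+\partial_B$. Averaging over $\omega$ in (8), we find

$$
\frac{d\mathcal N}{d\gamma}=\frac{\sin^{2n}\gamma}{Z_n\,C^n}\Big(\mathcal D-\frac{\Lambda}{2(2N-1)\,C}\,\delta\mathcal D\Big). \tag{17}
$$

This also holds for $N=1$, where $\mathcal D=1$.

**Second, we sum $\mathcal D$.** With $e_2=\tau_1\tau_2+\tau_2\tau_3+\tau_3\tau_1$, the multinomial theorem gives

$$
\mathcal D=\frac{(ABC)^N}{n!^2}\int_{\mathbb R_+^3}e_2^{\,n}\,e^{-A\tau_1-B\tau_2-C\tau_3}\,d\tau .
$$

The quadratic form $4e_2$ is Lorentzian with determinant $16$. Its dual form is

$$
\langle\lambda,\lambda'\rangle=\tfrac14\Big(\sum_i\lambda_i\Big)\Big(\sum_i\lambda_i'\Big)-\tfrac12\sum_i\lambda_i\lambda_i' .
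$$

The covectors $(A,B,C)$ and $(1,0,0)$ have squares $\Lambda/4$ and $-1/4$. Their product is $(B+C-A)/4=\frac14\sqrt\Lambda\cot\alpha$. Hence there are linear coordinates $\xi$, with $d\xi=4\,d\tau$, such that

$$
4e_2=\xi_0^2-\xi_1^2-\xi_2^2,\qquad A\tau_1+B\tau_2+C\tau_3=\tfrac12\sqrt\Lambda\,\xi_0,\qquad 2\tau_1=\frac{\xi_0\cos\alpha-\xi_1}{\sin\alpha}.
$$

The integral over the whole forward light cone equals $n!^2NZ_N(\Lambda/4)^{-N-1/2}$. Under the normalized integrand, $\xi_1/\xi_0$ has density proportional to $(1-s^2)^{N-1/2}$ on $(-1,1)$. So the part of the cone where $\tau_1<0$ carries the fraction $\Pi(\alpha)$, where

$$
\Pi(\theta)=\frac1{Z_N}\int_0^\theta\sin^{2N}\theta'\,d\theta' .
$$

Likewise, $\tau_2<0$ and $\tau_3<0$ carry $\Pi(\beta)$ and $\Pi(\gamma)$. These three parts are disjoint. Indeed, the identity $(\tau_1+\tau_2)(\tau_1+\tau_3)=e_2+\tau_1^2$ and its permutations show that the pair sums stay positive on the cone. Therefore

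$$
\mathcal D=NZ_N\,(ABC)^N(\Lambda/4)^{-N-1/2}\,T,\qquad T=1-\Pi(\alpha)-\Pi(\beta)-\Pi(\gamma). \tag{18}
$$

**Third, we integrate.** Put

$$
x=\cot\alpha=\frac{B+C-A}{\sqrt\Lambda},\qquad y=\cot\beta,\qquad w=\cot\gamma,\qquad\chi(s)=\frac{(1+s^2)^{-N-1}}{Z_N},
$$

so that $dT=\chi(x)\,dx+\chi(y)\,dy+\chi(w)\,dw$. Formula (17) is scale invariant, so we may evaluate it at $\Lambda=4$. There $xy+yw+wx=1$, and

$$
A=y+w,\quad B=x+w,\quad C=x+y,
$$

$$
1+x^2=BC,\quad1+y^2=AC,\quad1+w^2=AB,
$$

$$
\delta\Lambda=4C,\quad\delta x=-\tfrac12Cx,\quad\delta y=-\tfrac12Cy,\quad\delta w=1-\tfrac12Cw .
$$

Inserting (18) in (17), and using $2NZ_N=(2N-1)Z_n$, gives

$$
\frac{d\mathcal N}{d\gamma}=N(2ABC-A-B)\,T+\frac{ABC}2\big(x\chi(x)+y\chi(y)+w\chi(w)\big)-AB\,\chi(w). \tag{19}
$$

Let $\psi(s)=(1+s^2)\chi(s)$, so that $\psi'(s)=-2Ns\chi(s)$. We claim that (19) is the derivative of

$$
N\Pi(\gamma)+Nxy\,T+\tfrac12\big[y\psi(x)+x\psi(y)-(x+y)\psi(w)\big]. \tag{20}
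$$

At fixed $a,b$, the derivatives in $\gamma$ are $x'=1-xw=yB$, $y'=1-yw=xA$ and $w'=-AB$. The derivative of (20) then has the following coefficients.

- The coefficient of $T$ is $N(y^2B+x^2A)=N(2ABC-A-B)$.
- The coefficient of $\chi(x)$ is $Nxy^2B+\frac12(xABC-2Nxy^2B)=\frac12xABC$, and symmetrically for $\chi(y)$.
- The coefficient of $\chi(w)$ is $AB\big[N(1-xy-wx-wy)-\frac12(2-wC)\big]=\frac12wABC-AB$.

These agree with (19).

Finally, (20) vanishes as $\gamma\to0$. If $a=b$, then $x=y=\tan(\gamma/2)\to0$. If $a>b$, then $|x|,y,w$ are all of order $1/\gamma$ and $T=O(\gamma^{2N+1})$, so (20) is $O(\gamma^{2N-1})$.

**Theorem 3.** *Let $N\ge1$, $a\ge b>0$ and $a-b<c<a+b$. The mean number of eigenvalues of $aU_1+bU_2$ in $|z|\le c$ is*

$$
\begin{aligned}
\mathcal N(c)={}&N\,\Pi(\gamma)+N\cot\alpha\cot\beta\,\big[1-\Pi(\alpha)-\Pi(\beta)-\Pi(\gamma)\big]\\
&+\frac{\cot\beta\,\sin^{2N}\alpha+\cot\alpha\,\sin^{2N}\beta-(\cot\alpha+\cot\beta)\sin^{2N}\gamma}{2Z_N}.
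\end{aligned}\tag{21}
$$

### D. Confirmation

For $N=1$, (21) reduces to $\gamma/\pi$. This is the coefficient of $\log c$ in the Cassaigne–Maillot formula for the Mahler measure of a linear form [18].

For $N=2$ and $a=b=1$, the independent derivations (14) and (17) both give

$$
\frac{d\mathcal N}{d\gamma}=\frac4{3\pi}\Big(1-\frac{c^2}4\Big)(1+2c^2).
$$

The triangle is acute exactly when $a^2-b^2<c^2<a^2+b^2$. For a fixed acute triangle, up to an error exponentially small in $N$,

$$
\frac{\mathcal N(c)}N=\cot\alpha\cot\beta=\frac{c^2}{(a+b)^2-c^2}-\frac{(a-b)^2}{c^2-(a-b)^2},
$$

in agreement with [1, 4].

At the size $N=200$ simulated in [1], with $a=b=1$, (21) gives $\mathcal N(0.02)\approx0.081$. The limiting density predicts only $0.020$.

## V. Neighbourhood of the Origin

### A. Introduction

Fix $\mu\ge0$ and consider

$$
X=\Big(1+\frac\mu N\Big)U_1+\Big(1-\frac\mu N\Big)U_2,\qquad\zeta=\frac{\sqrt N}2\,z . \tag{22}
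$$

In this variable the inner borderline is the circle $|\zeta|=\sqrt\mu$.

Let $t_1,t_2,\dots$ be the sine process, ordered by absolute value. Let $\Xi_\mu$ be the zero set of the function (11) with $d_j=(\mu^2+t_j^2)^{-1/2}$.

### B. Solution

By bi-unitary invariance, the rescaled eigenvalues are distributed as the zeros of $\Phi_N$, where $2/(Nd_j)$ are the singular values of $X$. In terms of the CUE points $t_j$ of Sec. I B, also ordered by absolute value,

$$
d_j^{-2}=\mu^2+(N^2-\mu^2)\sin^2(t_j/N).
$$

Any finite number of the $d_j$ converge jointly in law. Moreover, $d_j\le C/|t_j|$ for large $N$, where $C$ now denotes a constant. The $t_j$ have intensity at most $1/\pi$, so for every $s>0$,

$$
\mathbb P\Big(\sum_{j>m}d_j^2>\varepsilon\Big)\le\mathbb P\big(|t_m|\le s\big)+\frac C{s\varepsilon}\le\frac{2s}{\pi m}+\frac C{s\varepsilon}.
$$

Hence $d$ converges in law in $\ell^2$, and Lemma 3 gives convergence to $\Xi_\mu$.

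To pass to expectations, let $\nu$ be the number of zeros of $\Phi_N$ in $|\zeta|\le r$. By Jensen's formula, $4^\nu$ is at most the average of $|\Phi_N|^2$ over $|\zeta|=2r$. Apply (9) together with the elementary inequality

$$
\log(1+\lambda d^2)\le\tfrac32(1+\lambda^{2/3})\log(1+d^{4/3}).
$$

With $S=\sum_j\log(1+d_j^{4/3})$, this gives

$$
\log\mathbb E[4^\nu\mid d]\le\log2+\sup_{u>0}\big[C(1+u^{2/3})S-u/2\big]\le C'(1+S^3).
$$

It follows that $\mathbb E[\nu^k\mid d]\le C_k(1+S^{3})^k$. The function $\log(1+C|t|^{-4/3})$ lies in every $L^p(\mathbb R)$ with $1\le p<\infty$, and the correlation functions of the $t_j$ are bounded. So all moments of $S$, and hence of $\nu$, are bounded uniformly in $N$.

We may now take the limit in (21) with $c=2r/\sqrt N$. Put $r_\pm=r\pm\mu/r$. Since $\Lambda\sim16r^2/N$,

$$
\sqrt N\cot\alpha\to r_-,\qquad\Pi(\alpha)\to\tfrac12\operatorname{erfc}r_-,\qquad\sin^{2N}\alpha\to e^{-r_-^2}.
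$$

The same holds for $\beta$ with $r_+$. The terms involving $\gamma=O(N^{-1/2})$ vanish.

**Theorem 4.** *For fixed $\mu\ge0$, the rescaled eigenvalues (22) converge in law to $\Xi_\mu$. The mean number of points of $\Xi_\mu$ in $|\zeta|\le r$ is*

$$
\frac{r_+r_-}2\big(\operatorname{erf}r_++\operatorname{erf}r_-\big)+\frac{r_+e^{-r_-^2}+r_-e^{-r_+^2}}{2\sqrt\pi}. \tag{23}
$$

For $\mu=0$, (23) equals $r^2\operatorname{erf}r+re^{-r^2}/\sqrt\pi$, which gives the intensity (2). For every $\mu>0$, it vanishes faster than any power of $r$ as $r\to0$.

The convergence in law used only the sine limit and a bound on the intensity, so it applies to other models too. For example, let $H$ be a GUE matrix with limiting spectrum $[-2,2]$, and $U$ an independent CUE matrix. Taking for $t_j$ the eigenvalues of $NH$, we find that the eigenvalues of $\sqrt N\,UH$ converge to $\Xi_0$.

### C. Equal Weights

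Extend the array (13) to all $j,k\ge0$. For $j\neq k$, the variable $-\log V_{jk}$ is exponential with mean $1/(j+k+1)$. The variances are summable in $k$, so

$$
Y_j=\lim_{N\to\infty}N\prod_{k<N}V_{jk} \tag{24}
$$

exists almost surely in $(0,\infty)$. By (14), $Y_j$ is an equal mixture of $\mathrm{Gamma}(j+\frac12)$ and $\mathrm{Gamma}(j+\frac32)$. Two different $Y$'s share exactly one factor. Hence, for finite $I$ and imaginary $s_i$,

$$
\mathbb E\prod_{i\in I}Y_i^{s_i}=\prod_{i\in I}\frac{\Gamma(i+\frac12+s_i)}{\Gamma(i+\frac12)}\Big(1+\frac{s_i}{2i+1}\Big)\prod_{\substack{i<j\\ i,j\in I}}\frac{(i+j+1+s_i)(i+j+1+s_j)}{(i+j+1)(i+j+1+s_i+s_j)}. \tag{25}
$$

Markov's inequality, with $t=-j$ in (14), gives

$$
\mathbb P(Nx_j/4\le y)\le\frac{\sqrt\pi\,(2y)^j}{\Gamma(j+\frac12)}\qquad\text{for all }N>j. \tag{26}
$$

So large indices are uniformly negligible, and $\{Nx_j/4\}$ converges to $\{Y_j\}$ as a point process.

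Now integrate the rescaled formula (7) against a continuous function with compact support in $(\mathbb C\setminus\{0\})^k$. Each term is the mean of a bounded continuous function of $(Nx_i/4)_{i\in I}$, so it converges. By the remark after (7) and Hölder's inequality, the term is at most a constant times the product over $I$ of the $k$-th roots of the bounds (26). This majorant is summable over $I$. The left side converges by Theorem 4 and the moment bounds in its proof. Since $\Xi_0$ has no point at zero, this identifies its correlation functions.

**Theorem 5.** *The squared moduli of $\Xi_0$ have the law of $\{Y_j\}_{j\ge0}$. Its correlation functions are given by (7), where $I$ runs over the $k$-element subsets of $\{0,1,2,\dots\}$ and $q_I$ is the density with Mellin transform (25).*

### D. Long-Range Correlations

The intensity (2) approaches $1/\pi$ at a Gaussian rate, which suggests a purely local effect. The correlations, however, persist at all scales. For real $f\in C_c^\infty(0,\infty)$ consider

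$$
S_\ell(f)=\sum_{\zeta\in\Xi_0}f(|\zeta|^2/\ell)\overset d=\sum_jf(Y_j/\ell),\qquad\ell\to\infty .
$$

By (2), its mean is $\ell\int f+o(1)$. Put $h(y)=yf'(y)$, $y_j=(j+1)/\ell$ and $\xi_j=\log\big(Y_j/(j+1)\big)$, and write

$$
f(Y_j/\ell)=f(y_j)+h(y_j)\,\xi_j+Q_j .
$$

**The remainders are negligible.** Let $f$ be supported in $[3\varepsilon,\infty)$. If $y_j\ge\varepsilon$, Taylor's formula and the gamma mixture give $\mathbb EQ_j^2\le C\,\mathbb E\xi_j^4=O(j^{-2})$. If $y_j<\varepsilon$, then $Q_j=f(Y_j/\ell)$ vanishes unless $Y_j\ge3\varepsilon\ell$, an event of probability exponentially small in $\ell$. Hence $\sum_j\mathbb EQ_j^2=O(1/\ell)$.

Each independent variable $V_{jk}$ enters at most two of the $Q$'s. In the orthogonal Hoeffding decomposition, each nonconstant component of $\sum_jQ_j$ therefore has at most two contributions. Thus

$$
\operatorname{Var}\sum_jQ_j\le2\sum_j\operatorname{Var}Q_j\to0 .
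$$

**The linear part is asymptotically Gaussian.** After centring each logarithm, it equals

$$
\sum_jh(y_j)\log V_{jj}+\sum_{j<k}\big(h(y_j)+h(y_k)\big)\log V_{jk}.
$$

The first sum has variance $O(1/\ell)$, because $\operatorname{Var}\log V_{jj}=O(j^{-2})$. The second is a combination of independent centred standard exponentials, with coefficients that are uniformly $O(1/\ell)$. Lyapunov's theorem applies. The variance is a Riemann sum for $\frac12\iint(h(x)+h(y))^2(x+y)^{-2}\,dx\,dy$, so it tends to

$$
\sigma^2(f)=\int_0^\infty yf'(y)^2\,dy+\int_0^\infty\!\!\int_0^\infty\frac{xy\,f'(x)f'(y)}{(x+y)^2}\,dx\,dy . \tag{27}
$$

**Comparison with the Ginibre process.** There the $Y_j$ are independent $\mathrm{Gamma}(j+1)$ variables [8]. The same argument gives a Gaussian limit with the same centring, whose variance $\sigma_0^2(f)$ is the first term of (27) alone, as in [19]. The second term equals

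$$
\int_0^\infty s\Big(\int_0^\infty e^{-sy}h(y)\,dy\Big)^2ds,
$$

which is positive for $f\ne0$.

For $f_1,f_2$ with disjoint supports, polarization and integration by parts give

$$
\operatorname{Cov}\big(S_\ell(f_1),S_\ell(f_2)\big)\to\iint f_1(x)f_2(y)\,\frac{4xy-x^2-y^2}{(x+y)^4}\,dx\,dy .
$$

This is positive when $f_1,f_2\ge0$ are nonzero and supported in $[1,2]$. For a determinantal process with a Hermitian kernel, such a covariance is never positive.

Finally, fix $f\neq0$ supported in $[1,2]$, and put $f_i(y)=f(y/M^i)$ for $1\le i\le m$ and $M>2$. Applying the above to linear combinations shows that the vector $\big(S_\ell(f_i)-\ell\int f_i\big)_{i\le m}$ has a centred Gaussian limit under both processes. Formula (27) is dilation invariant. So the two covariance matrices are $\sigma^2(f)1_m+O(1/M)$ and $\sigma_0^2(f)1_m$.

Total variation distance is lower semicontinuous under weak convergence. The distance between the two processes is therefore at least the distance between these Gaussian laws. That distance tends to one when we let $M\to\infty$ and then $m\to\infty$. For large $\ell$, the statistics involve only points outside any given disc.

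**Theorem 6.** *For real $f\in C_c^\infty(0,\infty)$, the variable $S_\ell(f)-\ell\int f$ converges in law to a centred Gaussian of variance (27). The process $\Xi_0$ is not determinantal with a Hermitian kernel. For every $r$, the restrictions of $\Xi_0$ and of the Ginibre process to $|\zeta|>r$ have mutually singular laws.*

## VI. Summary and Prospects

The mean density of CUE plus CUE has a $1/|z|$ singularity at every $N$. The singular region has radius of order $N^{-1/2}$ and holds only $O(1)$ eigenvalues. This is why a histogram can show the peak while the free addition law misses it. Behind the peak lie an exact solution of the model and a limiting process that differs from the Ginibre process on all large scales.

Several questions remain. For $\mu>0$ we have constructed $\Xi_\mu$ and found its intensity, but we have no product representation like (24). Formula (16) is a natural starting point for its higher correlations. The recursion of Sec. III should have orthogonal and symplectic versions, attached to the groups $O(N,N)$ and $Sp(N,N)$. Sums of two COE or two CSE matrices are not bi-unitarily invariant and would need a different method.
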